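# Lower Bounds for Computing Optimal Regression Trees on a Lattice

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Optimal Regression Tree (ORT) of Chatterjee and Goswami minimizes a penalized sum of squares over all decision trees on a $d$-dimensional lattice with $N$ points. A dynamic program computes it in $O(N^{2+1/d})$ operations, against $O(N)$ for Dyadic CART. We study how far this cost can be reduced for fixed $d\ge2$, when the array and the penalty are worst case inputs and the optimum is wanted exactly or, for integer data, to within one.

Unconditionally, every $(\min,+)$ circuit acting on the costs of rectangles needs $\Omega(N^{2+1/d})$ gates. Under the Strong Exponential Time Hypothesis, no algorithm runs in time $O(N^{2-\varepsilon})$. Any exponent below $2+1/d$ gives a polynomial improvement on exhaustive search for minimum weight $k$-clique, for some $k$. Conversely, for polynomially bounded integer data, ORT reduces to the min-plus matrix product, and its exponent is at most $2$ if that product takes nearly quadratic time.

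## 1. Introduction

Dyadic CART, due to Donoho (1997), minimizes a penalized sum of squares over decision trees that split at midpoints. Chatterjee and Goswami (2021) allow splits anywhere and call the result the Optimal Regression Tree; see also the talk of Goswami (2021). The extra freedom removes logarithmic factors from the risk bound. For signals constant on $k$ rectangles, ORT has risk $O(\sigma^2k\log N/N)$ in two dimensions, and in every dimension if the rectangles are fat. The price is a running time of $O(N^{2+1/d})$ instead of $O(N)$. This article asks how much of that price is unavoidable.

### 1.1. Setup

Let $[n]=\{1,\dots,n\}$, $L_{d,n}=[n]^d$ and $N=n^d$. A *split* divides a rectangle of $L_{d,n}$ in two along one axis. A partition is *hierarchical* if it arises from $L_{d,n}$ by successive splits, and its rectangles are called *blocks*. For an array $y$ and a penalty $\lambda>0$, put

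$$\mathrm{RSS}(R)=\sum_{z\in R}(y_z-\bar y_R)^2,\qquad \mathrm{OPT}(y,\lambda)=\min_{\Pi\text{ hierarchical}}\ \sum_{R\in\Pi}\big(\mathrm{RSS}(R)+\lambda\big).$$

ORT is the array $\Pi y$ of block means for a minimizing $\Pi$. It is computed from the recurrence

$$V(R)=\min\Big\{\mathrm{RSS}(R)+\lambda,\ \min_{\text{splits }R=R_1\cup R_2}V(R_1)+V(R_2)\Big\},\tag{1}$$

which involves $O(n^{2d})$ rectangles with $O(n)$ splits each.

We say that an algorithm *solves ORT* if, given an integer array $y$ and an integer $\lambda>0$, it returns a hierarchical partition with objective at most $\mathrm{OPT}(y,\lambda)+1$. Lower bounds for this task also hold for exact minimization. Algorithms run on a word RAM and may be randomized with bounded error. The dimension is fixed throughout.

### 1.2. Main question

**Q:** *Can ORT be computed in nearly linear time, like Dyadic CART? If not, how far can the exponent $2+1/d$ be lowered?*

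The $N^2$ or so costs in (1) are determined by only $N$ numbers through a simple quadratic formula. A lower bound therefore has to encode a hard problem in sums of squares, and it cannot rely on the time needed to read the input.

### 1.3. Relation to earlier work

Finding optimal decision trees is NP-hard in unbounded dimension (Hyafil and Rivest, 1976). Muthukrishnan, Poosala and Suel (1999) give dynamic programs for hierarchical partitions of a matrix, and NP-hardness results for unrestricted partitions.

The closest lower bound for trees is that of Kobourov et al. (2023). For classifying $n$ scattered points in $\mathbb R^d$, they give an $O(n^{2d+1})$ algorithm and exclude time $f(d)\,n^{o(d/\log d)}$ under the Exponential Time Hypothesis. That bound gives no exponent in any particular dimension, and it lies far below the size $n^d$ of a lattice.

For arrays, Backurs, Dikkala and Tzamos (2016) and Vassilevska Williams and Xu (2020) prove conditional lower bounds for finding one rectangle of maximum sum. That problem is solvable in time $O(N^{2-1/d})$. We know of no earlier superlinear lower bound for ORT.

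Several of our tools are borrowed.

- Dividing the variables of a formula into groups follows Williams (2005) and Pătraşcu and Williams (2010).
- Verifying a large clique piece by piece inside a dynamic program follows the parsing lower bounds of Abboud, Backurs and Vassilevska Williams (2015) and Bringmann and Wellnitz (2017).
- The circuit bound uses the exchange method of Schnorr (1976) and Gashkov and Sergeev (2012); see also Jukna (2015).
- The upper bound applies the idea of Valiant (1975) one axis at a time.

The main new ingredient is an array whose optimal tree must carry $2d+1$ numbers, each of size nearly $n$, in the positions of its splits.

## 2. Main results

We begin with recurrences of the same kind as (1). A *$(\min,+)$ circuit* has the numbers $\mathrm{RSS}(R)+\lambda$ as its inputs. Each gate returns the sum or the minimum of two earlier values.

**Theorem 2.1.** *Let $d\ge2$ and $n\ge56$. A $(\min,+)$ circuit that outputs $\mathrm{OPT}(y,\lambda)$ for all real arrays $y$ and all $\lambda>0$ has at least $\frac12\lfloor n/28\rfloor^{2d+1}$ gates.*

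Thus (1) is optimal in its class up to a constant factor. The circuit need only be correct on costs that come from an array.

Next we allow arbitrary algorithms. The Strong Exponential Time Hypothesis (SETH; Impagliazzo and Paturi, 2001) says that for every $\varepsilon>0$ there is a $q$ such that $q$-SAT on $\nu$ variables cannot be solved in time $O(2^{(1-\varepsilon)\nu})$.

**Theorem 2.2.** *Let $d\ge2$ and assume SETH. There is a constant $b=b(d)$ such that, for every $\varepsilon>0$, no algorithm solves ORT in time $O(N^{2-\varepsilon})$ on all inputs bounded by $N^b$ in absolute value.*

To describe the range between $2$ and $2+1/d$ we need three exponents. Each is the infimum of those $a\ge1$ for which the stated running time is achievable for every fixed $b$.

- $\gamma_d$: time $O(N^a)$ for solving ORT on inputs bounded by $N^b$.
- $\kappa_k$: time $O(\nu^a)$ for finding the minimum weight of a $k$-clique in a graph with $\nu$ vertices and integer edge weights in $[0,\nu^b]$.
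- $\mu$: time $O(s^a)$ for the min-plus product of two $s\times s$ integer matrices with entries bounded by $s^b$.

Put $\kappa=\liminf_k\kappa_k/k$. Clearly $\kappa\le1$ and $2\le\mu\le3$.

**Theorem 2.3.** *Let $d\ge2$, $q\ge2$ and $k=(2d+1)q$. Then $\kappa_k\le d(q+2)\gamma_d$. Consequently $\gamma_d\ge(2+1/d)\kappa$.*

**Theorem 2.4.** *For every $d\ge2$ we have $\gamma_d\le2+(\mu-2)/d$.*

**Summary.** For every $d\ge2$,

$$\Big(2+\frac1d\Big)\kappa\ \le\ \gamma_d\ \le\ 2+\frac{\mu-2}{d},\qquad\text{and }\gamma_d\ge2\text{ under SETH.}$$

The first two inequalities are unconditional. The statement $\kappa=1$ is a form of the weighted clique conjecture used by Abboud, Vassilevska Williams and Weimann (2014), and it would give $\gamma_d=2+1/d$. We do not assume it: any truly subcubic min-plus product makes both $\kappa<1$ and $\gamma_d<2+1/d$. Theorem 2.4 also shows that the exponent in Theorem 2.2 cannot be raised without proving that SETH implies $\mu>2$.

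## 3. A generic reduction

Theorems 2.2 and 2.3 follow from one result.

A *test system* has $2d+1$ *parties* $p=0,1,\dots,2d$ and $T\ge1$ *tests*. Party $p$ chooses a value $a_p\in[M]$. Test $j$ excuses one party $o(j)\in\{0,1,2\}$ and has a *witness* $s\in[m]$. Every other party has a table

$$\phi_{j,p}:[M]\times[m]\to\{0,1,\dots,W\}\cup\{\infty\},$$

where $W\ge1$. The value of the system is

$$\mathrm{val}=\min_{a_0,\dots,a_{2d}}\ \sum_{j=1}^T\ \min_{s\in[m]}\ \sum_{p\ne o(j)}\phi_{j,p}(a_p,s).$$

**Theorem 3.1.** *For every $d\ge2$ there is a constant $C$ with the following property. Given a test system with $m\le M$, one can construct an integer array on $L_{d,n}$ and a positive integer penalty, all bounded by $(nW)^C$, where*

$$M\le n\le C\,Mm\,T^C.$$

*Any hierarchical partition within one of the optimum determines $\mathrm{val}$. The construction and the recovery of $\mathrm{val}$ take time $O(N\log^C(NW))$.*

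*Proof of Theorem 2.2.* Take a formula with $\nu$ variables and $T$ clauses. Divide the variables evenly among the $2d$ parties other than party $1$. Let $a_p$ be an assignment to the variables of $p$, so that $M=2^{\lceil\nu/2d\rceil}$.

Each clause is a test excusing party $1$, and its witness names one of the other parties. The named party charges $\infty$ unless its assignment satisfies the clause. All other charges are $0$. Then $\mathrm{val}=0$ exactly when the formula is satisfiable.

Here $W=1$ and $N=O(2^{\nu/2}T^{Cd})$. For fixed clause width, $T$ is polynomial in $\nu$. So time $O(N^{2-\varepsilon})$ contradicts SETH. ∎

*Proof of Theorem 2.3.* Each party chooses the vertices in $q$ of the $k$ positions of the clique, so $M=\nu^q$. There is one test for each pair of positions. It excuses a party in $\{0,1,2\}$ that holds neither position. Its witness is an ordered pair of vertices, so $m=\nu^2$.

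A party holding either position charges $\infty$ if its choice disagrees with the witness. One unexcused party also charges the weight of the witness, which is taken to be $\infty$ for a loop or a non-edge. Then $\mathrm{val}$ is the minimum weight of a $k$-clique, and $N=O_k(\nu^{d(q+2)})$. This proves the first claim. Divide by $k$ and let $q\to\infty$ for the second. ∎

## 4. Proof of the generic reduction

We build an array close to a piecewise constant one, so that the shape of the optimal tree is forced. Its main splits can still slide within narrow zones, and their positions encode values and witnesses. Parallel splits pass on a value through the block between them. Perpendicular splits compare witnesses where they meet.

Add tests with zero tables so that each of the parties $0,1,2$ is excused from exactly $T$ tests. Put

$$K=2T+1,\qquad U=2dTW+1.$$

Every finite total charge is less than $U$. Constants in $O(\cdot)$ depend only on $d$, and $\lesssim$ hides a factor $K^{O(1)}$.

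### 4.1. The plan of cuts

We first work on a coarse grid, whose *cells* are the integer points of $[-10K,10K]^d$. A *layer* consists of the cells with a given value of one coordinate. *Cutting* a box of cells at an interior layer produces two boxes, both containing that layer.

A *round* trims a box by $2d$ successive cuts, first near its $d$ low faces and then near its $d$ high faces. Each cut lies at a given distance from its face, called the *step*. It sets aside a *slab* and keeps the rest. The *plan* is as follows.

1. **Trunk.** Perform $K$ rounds of step $2$, taking the axes in the order $1,\dots,d$ for the low faces and again for the high faces. This leaves $[-8K,8K]^d$.
2. **Central cut.** Cut at the layer $c_1=0$.
3. **Branches.** In each half perform $K$ rounds, now with the axes in the order $d,\dots,1$. The step is $2$, except in the first round of the right half, where it is $1$.

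Two *cores* remain:

$$[-6K,-2K]\times[-6K,6K]^{d-1},\qquad [2K-1,6K+1]\times[-6K-1,6K+1]^{d-1}.$$

Their centres are $z^\mp=(\mp4K,0,\dots,0)$. The plan has two properties that we shall use:

- distinct cuts use distinct layers;
- every cut after the first is perpendicular to the cut that produced its box.

Write $B_v$ for the box to which a cut $v$ is applied. We say that $v$ *crosses* the cells of $B_v$ in its layer. These cells are *active* along the axis of $v$.

We now group the cells into *sites*. For each centre $z$, axis $i$ and sign $\epsilon=\pm1$, the *rod* $(z,i,\epsilon)$ consists of the cells $c$ with $c_1z_1\ge0$ and

$$c_j=z_j-2\epsilon\ \ (j<i),\qquad \epsilon(c_i-z_i)\ge\mathbf 1\{i\ge2\},\qquad c_j=z_j+2\epsilon\ \ (j>i).$$

The two *plates* are $\{-2K+1\}\times[-1,1]^{d-1}$ and $\{6K+2\}\times[-1,1]^{d-1}$. Each lies in the middle layer of the last slab of its branch. Every rod and plate is a site, and so is every remaining cell.

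These sites are disjoint. For $i<j$, a common cell of $(z,i,\epsilon)$ and $(z,j,\epsilon')$ would force $\epsilon=\epsilon'$ in coordinate $j$ and $\epsilon=-\epsilon'$ in coordinate $i$. In the other cases a single coordinate separates the two sites.

No cut crosses a plate, and only cuts along its own axis cross a rod. Two cuts that cross a rod consecutively form a *link*, counted once for each such rod. Their layers are one or two apart. Each cut belongs to at most four links.

Each cut has an *owner*. For $i\ge2$, the low and high cuts along axis $i$ belong to parties $2i-1$ and $2i$. Along axis $1$, the central cut belongs to party $1$, and the other cuts are assigned as follows.

| | low cuts | high cuts | absent party |
|---|---|---|---|
| trunk | 0 | 2 | 1 |
| left branch | 0 | 1 | 2 |
| right branch | 1 | 2 | 0 |

Linked cuts have the same owner, and all cuts of one owner are connected by links.

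In each of these three phases, assign the $T$ even rounds to the $T$ tests excusing the absent party. The central cut and the cuts of odd rounds are called *blank*. Every link has at least one blank end.

### 4.2. Regular partitions

Put

$$w=5m(M+1),\qquad h=K^{C'}w,\qquad \ell=2h+w,\qquad\delta=w/\ell,$$

where the integer $C'=C'(d)$ is sufficiently large. Replace each cell by a lattice cube of side $\ell$. Then $n=(20K+1)\ell$, as required in Theorem 3.1.

Along each axis, the indices $h+1,\dots,h+w$ within a cell form its *zone*. A split or face has *position* $\xi\in\{0,\dots,w\}$ if it falls just after index $h+\xi$.

Divide each site at position $0$ of every layer in which a cut crosses it. A cell with $r$ active axes gives $2^r$ parts. Call all the resulting rectangles *pieces*, $P_1,\dots,P_{k_0}$. Their sides are at least $h$, and $k_0\lesssim1$.

A partition $R_1,\dots,R_{k_0}$ is *regular* if each $R_j$ is obtained from $P_j$ by moving its faces at position $0$ to positions in the same zones. Faces on cell boundaries stay fixed, so each block lies in one site.

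**Lemma 4.1.**

*(a) For every regular hierarchical partition there are positions $x=(x_v)$ such that carrying out the plan at these positions divides no block.*

*(b) For every $x$, the partition produced by the plan can be refined by further splits to a regular partition. Any part of a cell not yet split along one of its active axes may be split at an arbitrary position.*

*Proof.* (a) We use induction along the plan. Once the positions of the cuts preceding $v$ are fixed, $v$ is applied to a lattice rectangle. This rectangle meets every cell of $B_v$ and contains its interior cells. Suppose the blocks form a hierarchical partition of it, and consider the first split of that partition. By regularity, the split lies on a cell boundary or in a zone.

It cannot lie on a cell boundary. The boundaries $c_j=\pm\frac12$ with $j\ge2$ pass through a plate inside $B_v$, and every other boundary passes through a rod inside $B_v$. In either case a block straddles the boundary.

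It cannot lie in an end layer of $B_v$. If that layer belongs to an earlier cut, the split would leave a part of thickness at most $w<h$. Otherwise the layer is an outermost one, and none of its cells is active along that axis.

So the split lies in an interior layer, and every cell of $B_v$ in that layer must be active along its axis. Hence it is the layer of a cut $u$, and $B_u$ contains all these cells. We exclude three cases.

- If $u$ precedes $v$, its layer is not interior to $B_v$.
- If $u$ follows $v$, the cut producing $B_u$ is perpendicular to $u$. So $B_u$ is shorter than $B_v$ along an axis other than that of $u$.
- If $u$ and $v$ are in different branches, then $u$ is not along axis $1$, since its layer is interior to $B_v$. But $B_u$ does not cover $B_v$ along axis $1$.

Thus $u=v$. This defines $x_v$ and continues the induction.

(b) The plan leaves slabs and cores. Each slab meets at most two rods or plates.

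Split each core at the boundaries $c_j=\pm\frac12$, $j\ge2$, which pass through no rod. The resulting parts are labelled by the signs of $c_2,\dots,c_d$. For a given centre, the rods with $i\ge2$ have distinct sign vectors, and $(z,1,\epsilon)$ has the same one as $(z,2,\epsilon)$. So each part meets at most two rods.

Two disjoint boxes can be separated by a split, and one box can be isolated by at most $2d$ splits. We can therefore separate all sites in each slab and each part, using cell boundaries that pass through no site there. Finally, split each part of a cell along its remaining active axes. ∎

### 4.3. The array

A position is *valid* for a blank cut if it equals $5ma$ with $a\in[M]$. It is valid for any other cut if it equals $5ma+s$ with $a\in[M]$ and $s\in[m]$. We call $a$ its value and $s$ its witness. Valid positions lie strictly between $0$ and $w$.

Let $z$ be $z^+$ for cuts in the right branch and $z^-$ for all other cuts. We single out two kinds of cells.

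- The *tuning cell* of $v$ is obtained by moving $z$ along the axis of $v$ into the layer of $v$.
- If $v$ directly follows $u$ within an even round, their *junction cell* is obtained by moving $z$ into both layers.

These cells are distinct and lie in no rod or plate. A tuning cell is crossed only by its own cut, and a junction cell only by its own two cuts.

Number the sites $1,2,\dots$. On site $t$, the array $y$ equals $t(2K+2^d+1)$ plus the offset described below.

**Single cells.** Let $f:\{0,\dots,w\}\to[-w,w]$ be $1$-Lipschitz. Define

$$S(p)=-\sqrt{p(\ell-p)\Big(\frac14-\frac{f(p-h)}{\ell}\Big)}\qquad(h\le p\le h+w),$$

and extend $S$ linearly to $S(0)=S(\ell)=0$. Put $g^f(p)=S(p)-S(p-1)$. Then $g^f$ is $-\frac12+O(\delta)$ before the zone, $\frac12+O(\delta)$ after it, and $O(1)$ inside it. Splitting $g^f$ after index $p=h+\xi$ leaves the residual sum of squares

$$\|g^f\|^2-S(p)^2\Big(\frac1p+\frac1{\ell-p}\Big)=\|g^f\|^2-\frac\ell4+f(\xi).\tag{2}$$

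On a single cell with active axes $i_1,\dots,i_r$, the offset at $(p_1,\dots,p_d)\in[\ell]^d$ is

$$\sum_{j=1}^r2^{j-1}g^f(p_{i_j}).$$

We take $f=0$, except in the tuning cell of $v$, where $f=f_v$ will be chosen later.

**Junction cells.** In the junction cell of $(u,v)$, let $p$ and $q$ index the axes of $v$ and $u$. Define $\Phi$ on $\{0,\dots,\ell\}^2$ by setting $\Phi(h+\xi,h+\xi')=1$ if $\xi$ and $\xi'$ are valid and have different witnesses, and $\Phi=0$ elsewhere. Add to the offset the perturbation

$$\pm\big[\Phi(p,q)-\Phi(p-1,q)-\Phi(p,q-1)+\Phi(p-1,q-1)\big].$$

The sign is $+$ if the plan keeps the low side of $u$, and $-$ otherwise. The perturbation vanishes unless both $p$ and $q$ are in the zone.

**Rods.** The offset depends only on the coordinate along the rod. It takes the values $0,1,2,\dots$ on the successive stretches separated by the zones of crossing cuts. In each such zone it equals the average of the two neighbouring values.

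**Lemma 4.2.** *The least total residual sum of squares among regular hierarchical partitions with positions $x$ is $C_0+\ell^{d-1}E(x)$. Here $C_0$ does not depend on $x$, and*

$$E(x)=\sum_{\text{links}}\Gamma_{uv}(x_u,x_v)+\sum_{\text{junctions}}J_{uv}(x_u,x_v)+\sum_v(\beta_v+f_v)(x_v).$$

*The functions $\Gamma,J,\beta$ do not depend on the $f_v$, and they have the following properties.*

1. *$(\xi-\xi')^2/(10\ell)\le\Gamma_{uv}(\xi,\xi')\le(\xi-\xi')^2/(2\ell)$.*
2. *$J_{uv}\ge1/\ell$ if both positions are valid and their witnesses differ. Otherwise $J_{uv}=0$.*
3. *$\beta_v(0)=0$, and $\beta_v$ is $O(\delta)$-Lipschitz.*

*Proof.* We add up the contributions of the sites.

*Single cells.* For a sum of functions of distinct coordinates, the RSS over a rectangle is the sum of the one-dimensional residual sums over its axis-parallel lines. In a regular partition, each line of a cell along an active axis is split exactly once, within the zone. By (2), an unperturbed cell with $f=0$ contributes a constant. The tuning cell of $v$ contributes a constant plus $\ell^{d-1}f_v(x_v)$.

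*Junction cells.* Such a cell is split at $x_u$. The half kept by the plan is then split at $x_v$, and the other half at a free position $\xi$. The residual sum of the cell is a constant minus $\sum_R|R|\bar y_R^2$.

If $\Phi(h+x_v,h+x_u)=0$, the perturbation changes neither block sum in the kept half. Otherwise it adds $\ell^{d-2}$ to the sum of the low block and subtracts the same amount from that of the high block. The unperturbed mean of the high block exceeds that of the low block by some $\Delta\in[1-O(\delta),2+O(\delta)]$. So this half contributes an extra

$$2\Delta\ell^{d-2}-O(\ell^{d-4})\ge\ell^{d-2}.$$

Dividing by $\ell^{d-1}$ gives $J_{uv}$.

By the same calculation, the other half contributes an extra $O(\ell^{d-2})$ that depends only on $(x_u,\xi)$. By Lemma 4.1(b) we may minimize over $\xi$ separately in each junction cell. After division by $\ell^{d-1}$, this leaves a function of $x_u$ of size $O(1/\ell)$, which we include in $\beta_u$.

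*Rods.* On one line of a rod, subtract from each block the value of its stretch. The remaining squares add up to $w/4$ for each crossed zone, whatever the positions. It remains to account for the block means.

An end block contributes an $O(\delta)$-Lipschitz function of one position. A block between positions $\xi$ and $\xi'$, in layers at lattice distance $D\in\{\ell,2\ell\}$, contributes

$$Q(\xi,\xi')=-\frac{(\xi+\xi'-w)^2}{4(D+\xi'-\xi)}.$$

On $[0,w]^2$ we have

$$-\partial_1\partial_2Q=\frac1{2(D+\xi'-\xi)}\Big(1-\frac{(\xi+\xi'-w)^2}{(D+\xi'-\xi)^2}\Big)\in\Big[\frac1{5\ell},\frac1\ell\Big].$$

Define

$$\Gamma(\xi,\xi')=-\int_\xi^{\xi'}\!\!\int_\xi^{q}\partial_1\partial_2Q(p,q)\,dp\,dq=Q(\xi,\xi')-Q(\xi,\xi)-\int_\xi^{\xi'}\partial_2Q(q,q)\,dq.$$

The first expression gives property 1. The second shows that $Q-\Gamma$ is a polynomial in $\xi$ plus a polynomial in $\xi'$. Both are $O(\delta)$-Lipschitz, since the first derivatives of $Q$ are $O(\delta)$.

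Each cut has received boundedly many functions of its own position. Their sum, shifted to vanish at $0$, is $\beta_v$. ∎

We now choose $f_v=\psi_v-\beta_v$, where $\psi_v$ is defined as follows.

- If $\xi$ is invalid for $v$, then $\psi_v(\xi)=3m^2/\ell$.
- If $v$ is blank and $\xi$ is valid, then $\psi_v(\xi)=0$.
- If $v$ belongs to test $j$ and party $p$, and $\xi=5ma+s$ is valid, then

$$\psi_v(\xi)=\frac{\min\{\phi_{j,p}(a,s),U\}}{U\ell}-\sum_{\text{links at }v}\Gamma^\circ.$$

Here $\Gamma^\circ$ is the link's function $\Gamma$ evaluated with $v$ at $\xi$ and its other, blank, end at $5ma$. Thus $0\le\Gamma^\circ\le m^2/(2\ell)$.

Since $m^2\le w$, we have $|\psi_v|\le3\delta$. So $f_v$ is $1$-Lipschitz and bounded by $w$, as required.

**Lemma 4.3.** *If $\mathrm{val}<\infty$, then $\min_xE(x)=\mathrm{val}/(U\ell)$. Otherwise $\min_xE(x)\ge1/\ell$.*

*Proof.* Move each subtracted term $\Gamma^\circ$ to its link. A link with valid ends then contributes $0$ if their values agree. If the values differ, the positions differ by at least $4m$, and the link contributes at least

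$$\frac{16m^2}{10\ell}-\frac{m^2}{2\ell}\ge\frac1\ell.$$

A link with an invalid end contributes at least $-m^2/(2\ell)$. Charge it to such an end. A cut has at most four links, so each invalid position still contributes at least $m^2/\ell$.

All contributions are now nonnegative. Hence $E(x)\ge1/\ell$ unless all of the following hold:

- every position is valid;
- each party uses a single value;
- each test uses a single witness;
- every table entry used is finite.

In that case $U\ell E(x)$ is exactly the total charge of these values and witnesses, which is less than $U$. Every choice of values and witnesses arises from some $x$. ∎

### 4.4. Optimal partitions are regular

Call a lattice point *special* if one of its coordinates lies in a zone. There are at most $d\delta N$ special points.

Omit the junction perturbations, and replace each profile by its nominal values: $\pm\frac12$ for $g^f$, and the stretch values for rods. This gives an array $\theta$ with a constant value $\theta_j$ on each piece $P_j$. These values differ pairwise by at least $1$.

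Both $y$ and $\theta$ are bounded by an integer $H\lesssim1$, and $|y-\theta|=O(\delta)$ at nonspecial points. We can therefore fix an integer $\lambda$ with

$$(\|y-\theta\|+1)^2<\lambda\lesssim\delta\ell^d.\tag{3}$$

**Lemma 4.4.** *Every partition attaining $\mathrm{OPT}(y,\lambda)$ is regular.*

*Proof.* Let $\Pi$ be optimal.

*Step 1: the blocks are close to the pieces.* By Lemma 4.1(b), the pieces form a hierarchical partition. By (3), its objective is less than $\lambda(k_0+1)$. Hence $|\Pi|\le k_0$ and $\|\Pi y-\theta\|^2\lesssim\delta\ell^d$.

Call a point *good* if $|\Pi y-\theta|<\frac12$ there. The number of other points is $\lesssim\delta\ell^d$, so every piece contains good points. Good points of different pieces lie in different blocks. It follows that $|\Pi|=k_0$, and that the blocks can be numbered so that $R_j$ and $P_j$ have the same good points. Thus

$$|R_j\triangle P_j|\lesssim\delta\ell^d.$$

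In particular, all sides of $R_j\cap P_j$ are at least $h/2$. A face displaced by $t$ then accounts for at least $t(h/2)^{d-1}$ points of $R_j\triangle P_j$. For $C'$ large, every face of $R_j$ is therefore within $\ell/10$ of the corresponding face of $P_j$. The bound on $\|\Pi y-\theta\|$ also gives $|\bar y_{R_j}-\theta_j|\le\frac1{10}$.

*Step 2: the faces are exactly in place.* Move every face to the nearest coordinate that is a cell boundary or a zone position. This map is monotone on each axis, so it takes $\Pi$ to a hierarchical partition $R'_1,\dots,R'_{k_0}$. By Step 1 the new partition is regular.

Let $t$ be the largest displacement, and suppose $t\ge1$. Fit the old mean $\bar y_{R_j}$ on $R'_j$, and consider the points that change block.

Each such point has a coordinate swept by a moving face, and swept coordinates lie outside the zones. So the number of special points that change block is $\lesssim t\delta\ell^{d-1}$. Each raises the squared error by at most $4H^2$.

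A nonspecial point of $P_j$ ends up in $R'_j$. If it changes block, its absolute residual falls from at least $\frac45$ to at most $\frac15$. The face displaced by $t$ sweeps at least $t(\ell/10)^{d-1}$ such points. Indeed, along every other axis the old and new sides of its block share at least $\ell/10$ indices outside the zones.

The total squared error therefore changes by at most

$$t\ell^{d-1}\Big(K^{O(1)}\delta-\tfrac35\,10^{1-d}\Big),$$

which is negative for $C'$ large. This contradicts optimality, so $t=0$. ∎

### 4.5. Completing the proof of Theorem 3.1

Lemmas 4.1, 4.2 and 4.4 give

$$\mathrm{OPT}(y,\lambda)=\lambda k_0+C_0+\ell^{d-1}\min_xE(x).$$

The constant $C_0$ is the residual sum of the partition into pieces minus $\ell^{d-1}E(0)$. The free positions play no role here, because $\Phi(\cdot,h)=0$. By Lemma 4.3, and since $\ell^{d-2}\ge1$, knowing $\mathrm{OPT}(y,\lambda)$ to within $1/(3U)$ determines $\mathrm{val}$.

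It remains to pass to integers. Let $\Lambda=20HNU$. Take an integer array $y'$ within $1$ of $\Lambda y$ in every entry, and put $\lambda'=\Lambda^2\lambda$. For every partition,

$$\big|\,\|y'-\Pi y'\|^2-\Lambda^2\|y-\Pi y\|^2\big|\le\sqrt N\big(2\Lambda H\sqrt N+\sqrt N\big)\le3\Lambda HN.$$

A solution for $(y',\lambda')$ thus gives $\mathrm{OPT}(y,\lambda)$ to within

$$\frac{3\Lambda HN+1}{\Lambda^2}\le\frac1{5U}.$$

All numbers are bounded by $(nW)^{O(1)}$. The construction and the recovery use $O(N)$ arithmetic operations and square roots at precision $O(\log(NW))$. This count includes the $O(w^2)$ evaluations needed in each junction cell. ∎

**Remark 4.5.** The lower bounds also cover exact algorithms that return only the fitted array $\hat\theta$. By (3), Step 1 of Lemma 4.4 applies to $y'/\Lambda$. So every optimal partition for $(y',\lambda')$ has $k_0$ blocks, and the optimum equals $\|y'-\hat\theta\|^2+\lambda'k_0$.

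## 5. Proofs of the remaining results

### 5.1. Proof of Theorem 2.1

Split off a low and a high slab along axis $1$, then along axis $2$, and so on up to axis $d$. Finally split the remaining rectangle in two along axis $1$. This uses $2d+1$ splits and gives $2d+2$ blocks.

Let $\mathcal F$ consist of these partitions when every split is at a multiple of $4$, with the low splits in $(n/7,2n/7]$, the last split in $(3n/7,4n/7]$, and the high splits in $(5n/7,6n/7]$. Then $|\mathcal F|\ge\lfloor n/28\rfloor^{2d+1}$.

Starting from the output of the circuit, follow both inputs at each sum gate and one input at each minimum gate. The resulting tree is a *derivation*, and the multiset of rectangles at its leaves is a *term*. The circuit outputs the least total cost of a term. In particular, every term costs at least $\mathrm{OPT}(y,\lambda)$.

*Step 1: every $\Pi\in\mathcal F$ is a term.* Take $\lambda=1$ and widely separated constant values on the blocks of $\Pi$. Then $\Pi$ is optimal throughout a neighbourhood of $(y,\lambda)$. There are finitely many terms, so the cost of some term $A$ equals that of $\Pi$ as a polynomial in $(y,\lambda)$.

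Comparing coefficients of $\lambda$ gives $|A|=|\Pi|$. For $z\ne z'$, the coefficient of $y_zy_{z'}$ is

$$-2\sum_{R\in A:\ z,z'\in R}\frac1{|R|}.$$

Hence no rectangle of $A$ meets two blocks. Taking $z,z'$ to be opposite corners of a block shows that this block occurs in $A$. Thus $A=\Pi$.

*Step 2: if $\Pi\ne\Pi'$ are in $\mathcal F$, and $A,A'$ are terms with $A+A'=\Pi+\Pi'$ as multisets, then $\{A,A'\}=\{\Pi,\Pi'\}$.* Suppose $A$ leaves a point uncovered. It then leaves at least $4^d>4d+4\ge|A|$ points uncovered. Put widely separated values at these points and zero elsewhere, and take $\lambda=1$. The term costs $|A|$, which is less than the optimum, a contradiction.

So $A$ and $A'$ both cover the lattice. Together they cover each point twice, so both are partitions. Each contains the blocks common to $\Pi$ and $\Pi'$.

Join two of the remaining blocks of $\Pi+\Pi'$ if they overlap. These are the blocks with a face on a split whose position differs between $\Pi$ and $\Pi'$. The resulting graph is connected, for the following reasons.

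- The two versions of a block overlap.
- If two blocks face each other across a moved split, a version of one overlaps the opposite version of the other.
- Every split has a single block on one of its sides, and this block faces all those adjoining the other side.
- Any two splits carry faces of a common block. For the low and high splits along axis $1$, take a slab along axis $2$. For every other pair, take one of the two central blocks.

Both $\{\Pi,\Pi'\}$ and $\{A,A'\}$ give proper two-colourings of this connected graph, so they agree.

*Step 3: counting gates.* Fix a derivation of each $\Pi\in\mathcal F$. No node of the circuit occurs twice in it, since $\Pi$ has no repeated rectangle. At a node $g$ of the derivation write $\Pi=I+O$, where $I$ is the part derived below $g$.

If $\Pi'=I'+O'$ also uses $g$, then $I+O'$ and $I'+O$ are terms. By Step 2, $I=I'$ or $O=O'$. This holds for every pair, so the members using $g$ either all have the same $I$ or all have the same $O$. Call $g$ *fixed* in the first case.

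Inputs are fixed and the output is not. Every derivation therefore contains a gate $g$ that is not fixed, but whose children in the derivation are. The gate determines $O$, and these children determine $I$. Each gate allows at most two choices of children, so the circuit has at least $|\mathcal F|/2$ gates. ∎

### 5.2. Proof of Theorem 2.4

Replace the cost of $R$ by the integer $\lceil N(\mathrm{RSS}(R)+\lambda)\rceil$. A partition has at most $N$ blocks, so a minimizer for these costs solves ORT. Prefix sums give all the costs in time $O(N^2)$.

Fix $\varepsilon>0$. We show by induction on $j$ that the recurrence (1) in dimension $j$, with arbitrary nonnegative integer costs bounded by a fixed power of $n$, can be solved in time $O(n^{2j-2+\mu+2\varepsilon})$. The case $j=0$ is trivial.

Write a rectangle as $J\times(a,c]$, and put

$$P_J(a,c)=\min_{a<b<c}\big[V(J\times(a,b])+V(J\times(b,c])\big].$$

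Process the intervals $(a,c]$ in order of length. Once $P_J(a,c)$ is known for all $J$, the values $V(J\times(a,c])$ solve a problem of dimension $j-1$. In that problem the cost of $J$ is the smaller of $P_J(a,c)$ and the cost of $J\times(a,c]$. These $O(n^2)$ problems fit within the claimed time. It remains to produce each table $P_J$, on schedule, in time $O(n^{\mu+2\varepsilon})$.

Treat $b=a+1$ and $b=c-1$ directly. For each power of two $s$, divide $\{0,\dots,n\}$ into consecutive groups of size $s$. Perform one $s\times s$ min-plus product for each triple of group indices $i_1<i_2<i_3$ whose smaller gap is $2$ or $3$. This covers every remaining triple $a<b<c$, as one sees by taking the largest $s$ for which both gaps are at least $2$.

The inputs of this product concern intervals shorter than $(i_3-i_1-1)s$, and its outputs concern longer ones. It can therefore be performed when that length is reached.

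There are $O((n/s)^2)$ products of size $s$. Use the naive algorithm for $s\le n^\varepsilon$. For larger $s$ the entries are polynomial in $s$, so each product takes time $O(s^{\mu+\varepsilon})$. The total is $O(n^{\mu+2\varepsilon})$, allowing for repetitions to reduce any error probability.

Finally, an optimal partition is recovered from the table $V$ in time $O(Nn)$. The whole running time is $O(n^{2d-2+\mu+2\varepsilon})$, which proves the theorem. ∎

## 6. Concluding remarks

- Under SETH, the gap between the linear running time of Dyadic CART and a quadratic one for exact ORT cannot be removed in any dimension $d\ge2$. Our lower bounds use perpendicular splits and say nothing about $d=1$.
- The results concern worst case arrays, and the reduction chooses the penalty. They do not exclude fast constant factor approximations, or other fast estimators with the same risk bound. Whether exact ORT is easier on noisy data with $\lambda\asymp\sigma^2\log N$ is not addressed here.
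- For unrestricted algorithms, our bounds determine $\gamma_d$ if $\kappa=1$, and also if $\mu=2$ and SETH holds. In other cases a gap may remain. Is $\gamma_d=2+(\mu-2)/d$ in general?

## References

Abboud, A., Backurs, A. and Vassilevska Williams, V. (2015). If the current clique algorithms are optimal, so is Valiant's parser. *FOCS*.

Abboud, A., Vassilevska Williams, V. and Weimann, O. (2014). Consequences of faster alignment of sequences. *ICALP*.

Backurs, A., Dikkala, N. and Tzamos, C. (2016). Tight hardness results for maximum weight rectangles. *ICALP*.

Bringmann, K. and Wellnitz, P. (2017). Clique-based lower bounds for parsing tree-adjoining grammars. *CPM*.

Chatterjee, S. and Goswami, S. (2021). Adaptive estimation of multivariate piecewise polynomials and bounded variation functions by optimal decision trees. *Ann. Statist.* 49. arXiv:1911.11562.

Donoho, D. L. (1997). CART and best-ortho-basis: a connection. *Ann. Statist.* 25, 1870–1911.

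Gashkov, S. B. and Sergeev, I. S. (2012). A method for deriving lower bounds for the complexity of monotone arithmetic circuits computing real polynomials. *Sb. Math.* 203.

Goswami, S. (2021). Adaptive estimation via optimal decision trees. Talk at the ICTS program on Advances in Applied Probability.

Hyafil, L. and Rivest, R. L. (1976). Constructing optimal binary decision trees is NP-complete. *Inform. Process. Lett.* 5.

Impagliazzo, R. and Paturi, R. (2001). On the complexity of $k$-SAT. *J. Comput. System Sci.* 62.

Jukna, S. (2015). Lower bounds for tropical circuits and dynamic programs. *Theory Comput. Syst.* 57.

Kobourov, S., Löffler, M., Montecchiani, F., Pilipczuk, M., Rutter, I., Seidel, R., Sorge, M. and Wulms, J. (2023). The influence of dimensions on the complexity of computing decision trees. *AAAI*.

Muthukrishnan, S., Poosala, V. and Suel, T. (1999). On rectangular partitionings in two dimensions: algorithms, complexity, and applications. *ICDT*.

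Pătraşcu, M. and Williams, R. (2010). On the possibility of faster SAT algorithms. *SODA*.

Schnorr, C. P. (1976). A lower bound on the number of additions in monotone computations. *Theoret. Comput. Sci.* 2.

Valiant, L. G. (1975). General context-free recognition in less than cubic time. *J. Comput. System Sci.* 10.

Vassilevska Williams, V. and Xu, Y. (2020). Truly subcubic min-plus product for less structured matrices, with applications. *SODA*.

Williams, R. (2005). A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoret. Comput. Sci.* 348.
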